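\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bF}{\mathbb F}
\newcommand{\bE}{\mathbb E}
\newcommand{\bL}{\mathbb L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\mD}{\mathfrak D}
\newcommand{\mP}{\mathfrak P}
\newcommand{\e}{\varepsilon}

\title{Deconvolution over anisotropic classes beyond product noise:\\
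the gain from mixing and the possible rate exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation under $\bL_p$-loss, $1<p<\infty$, of a bounded function $f$ from an anisotropic Nikol'skii class on $\bR^d$, when the observations have density $f\star G$. Lepski and Willer found three zones of minimax rates when the Fourier transform of $G$ decays like a product of powers of the coordinates. We find the minimax exponent, and an adaptive estimator attaining it, for a class of ordinary smooth laws without product structure, which we call regular. This has three consequences. First, a finite mixture of Laplace-type noises can allow a polynomially faster rate than each of its components. Mixing multiplies the best exponent by at most $2$, and this constant is sharp. Second, for regular noise the minimax exponent is at most $d$ times the best exponent guaranteed by Lepski and Willer, and this constant is also sharp. Third, the number of zones is unlimited. For suitable fixed classes on $\bR^2$ and compact ranges of $p$, every positive concave function of $1/p\in(0,1)$ is, up to a constant multiple, the minimax exponent for some noise density.
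\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be independent random vectors in $\bR^d$ with density
\begin{equation}\label{eq:model}
\mathfrak p=f\star G .
\end{equation}
The \emph{noise} $G$ is a known probability measure, and $f\in\bL_1(\bR^d)$ is unknown. If $G=(1-\alpha)\delta_0+\alpha g$ for a density $g$, this is the convolution structure density model of \cite{LWa,LWb}. If $f$ is a probability density, it is the usual deconvolution model.

We write $\check G(t)=\int e^{-i\langle t,x\rangle}G({\rm d}x)$, and use the same notation for functions. The set of probability densities on $\bR^d$ is denoted by $\mP$. Products, ratios and inequalities of vectors are coordinatewise, and $|x|_1=\sum_j|x_j|$. Throughout, $p\in(1,\infty)$.

\subsection{Minimax and adaptive estimation}

For an estimator $\tilde f$ and a set of functions $\bF$ put
$$
\cR_n[\tilde f;\bF]=\sup_{f\in\bF}\big(\bE_f\|\tilde f-f\|_p^p\big)^{1/p},\qquad
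\phi_n(\bF)=\inf_{\tilde f}\cR_n[\tilde f;\bF].
$$
We work with the classes of the bounded case of \cite{LWb},
$$
\bF=\big\{f\in\bN_{\vec r,d}(\vec\beta,\vec L):\ \|f\|_1\le R,\ \|f\|_\infty\le Q,\ f\star G\in\mP\big\}.
$$
Here $R\ge1$, $Q>0$, and $\bN_{\vec r,d}(\vec\beta,\vec L)$ is the Nikol'skii class of Definition \ref{def:nik}. Its elements have smoothness $\beta_j$ in the $j$th direction, measured in $\bL_{r_j}$. We assume $L_j\ge1$ whenever $r_j=1$, since otherwise $\bF$ is empty. All our results also hold for $\bF\cap\mP$, a class which does not depend on $G$.

If $\phi_n(\bF)=n^{-\rho+o(1)}$, we call $\rho$ the \emph{minimax exponent}. An estimator is called \emph{adaptive} if it does not use $\vec\beta,\vec r,\vec L$ or $R$.

\subsection{Historical notes}

\paragraph{\textsf{Direct observations.}} The dense and sparse zones of density estimation appear in \cite{DJKP}, and the tail zone in \cite{JL}. The anisotropic theory on $\bR^d$ is due to \cite{GL14}. In these papers the exponent is a piecewise affine function of $1/p$ with at most three pieces.

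\paragraph{\textsf{Product noise.}} The univariate rates for ordinary smooth noise go back to \cite{Fan}. \cite{CL} and \cite{Reb} obtained the $\bL_p$-rates over anisotropic classes with $r_1=\dots=r_d=p$, for $p=2$ and $p\ge2$ respectively. Arbitrary $\vec r$ was treated by \cite{LWa,LWb,LW19}. In all these multivariate papers, optimality for ordinary smooth noise is proved when $|\check G|$ is comparable to a product of functions of one coordinate. The recent work of \cite{Scr} on distribution functions also assumes independent noise coordinates.

\paragraph{\textsf{Several noises.}} \cite{Hesse} observed that a mixture of clean and noisy observations is as good, in rate, as its clean part. For univariate data with different known error laws, \cite{DM} showed that the accuracy is governed by the sum of the squared moduli of their Fourier transforms. Among finitely many ordinary smooth laws, the best one then sets the rate. Combining channels is known to help when their Fourier transforms vanish at different points; see \cite{CW} and \cite{DP}. The gain studied below has another source, since our Fourier transforms have no zeros.

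\subsection{The bounds of Lepski and Willer}

Suppose that for some $\vec\mu\in(0,\infty)^d$ and $c>0$
\begin{equation}\label{eq:LW}
|\check G(t)|\ge c\prod_{j=1}^d(1+t_j^2)^{-\mu_j/2},\qquad t\in\bR^d .
\end{equation}
Put
$$
\frac1{\beta_\mu}=\sum_j\frac{2\mu_j+1}{\beta_j},\quad
\frac1{\omega_\mu}=\sum_j\frac{2\mu_j+1}{\beta_jr_j},\quad
\tau=1-\sum_j\frac1{\beta_jr_j},\quad
\nu=\frac{\tau_+}{\sum_j1/\beta_j},
$$
\begin{equation}\label{eq:rhomu}
\rho_{\vec\mu}=\min\bigg\{\frac{1-1/p}{1+1/\beta_\mu-1/\omega_\mu},\ \
\frac1{2+1/\beta_\mu},\ \
\frac{\nu+1/p}{\nu(2+1/\beta_\mu)+1/\omega_\mu}\bigg\}.
\end{equation}
The three terms correspond to the tail, dense and sparse zones. If $G$ has a density and all $r_j>1$, Theorem 3 of \cite{LWb} gives $\phi_n(\bF)\le n^{-\rho_{\vec\mu}+o(1)}$. By \cite{LWa}, this exponent is optimal if the reverse of (\ref{eq:LW}) also holds, with another constant, and the mixed derivatives of $\check G$ are $O(|\check G|)$.

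The reverse inequality is a real restriction. For $d\ge2$ the spherical Laplace law, $\check G(t)=(1+|t|^2)^{-1}$, satisfies (\ref{eq:LW}) but no two-sided bound of this form. The same is true of generic rotations and mixtures of product laws. We ask how far (\ref{eq:rhomu}) can be improved for such noise, and how much of the three-zone picture remains.

The following consequence of Theorem \ref{th:rate} illustrates what happens. Let $d=2$, $\vec\beta=(1,1)$, $\vec r=(1,\infty)$ and $p=2$. Add a Laplace error to one coordinate of each observation. Then
\begin{equation}\label{eq:example}
\phi_n(\bF)\asymp
\begin{cases}
(\ln n/n)^{1/10}&\text{if it is always the first coordinate},\\
n^{-1/12}&\text{if it is always the second coordinate},\\
n^{-1/8}&\text{if an unobserved fair coin chooses the coordinate}.
\end{cases}
\end{equation}
Theorem \ref{th:mix} gives the exact limit of this effect. Theorem \ref{th:d} compares (\ref{eq:rhomu}) with the minimax exponent, and Theorem \ref{th:all} shows which shapes the exponent can take as a function of $p$.

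\subsection{Assumptions on the noise}

For $h\in(0,1]^d$ put
$$
V_h=\prod_jh_j,\qquad D(h)=\sup\big\{|\check G(t)|^{-1}:\ |t_j|\le1/h_j,\ j=1,\dots,d\big\}.
$$
For $J\subseteq\{1,\dots,d\}$ let $\mD^J=\prod_{j\in J}\partial/\partial t_j$, with $\mD^\emptyset$ the identity.

\begin{assumption}\label{ass:up}
Inequality (\ref{eq:LW}) holds for some $\vec\mu$ and $c$.
\end{assumption}

\begin{assumption}\label{ass:low}
All $\mD^J\check G$ exist and are continuous. There is $a\in(0,1)$ such that for every $h\in(0,1]^d$ some closed cube $B\subset[-2,2]^d$ of side $a$ satisfies
$$
|\mD^J\check G(t)|\le\frac1{aD(h)}\quad\text{for all $J$ and all $t$ with }ht\in B .
$$
\end{assumption}

Our upper bounds use only Assumption \ref{ass:up}. Under it, $D$ is continuous and nonincreasing, and $1\le D(h)\le CV_h^{-\Upsilon}$ for some $C,\Upsilon>0$. Assumption \ref{ass:low} serves for the lower bound. It asks that the worst attenuation in a box of frequencies be reached, in order, on a proportional sub-box.

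\begin{definition}
A noise satisfying Assumptions \ref{ass:up} and \ref{ass:low} is \emph{regular} if there is a continuous, positively homogeneous function $\Lambda$ on $[0,\infty)^d$, its \emph{profile}, such that
$$
\ln D(e^{-x_1},\dots,e^{-x_d})=\Lambda(x)+o(|x|_1),\qquad |x|_1\to\infty .
$$
It is \emph{polyhedral} if, in addition, the remainder is bounded and $\Lambda$ is piecewise linear with finitely many pieces.
\end{definition}

A profile is nonnegative and nondecreasing. A two-sided bound in (\ref{eq:LW}) gives the linear profile $\langle\vec\mu,x\rangle$.

Our main examples are the \emph{Laplace-type} laws
\begin{equation}\label{eq:type}
\check G(t)=\prod_i\big(1+|A_it|^2\big)^{-\gamma_i/2}.
\end{equation}
The product is finite and may be empty, $\gamma_i>0$, and each $A_i$ is a nonzero real matrix with $d$ columns. The $i$th factor is the Fourier transform of the law of $\sqrt{2\Gamma}A_i^\top N$, where $N$ is standard normal and $\Gamma$ is an independent Gamma variable of shape $\gamma_i/2$. Spherical, correlated and rotated Laplace laws are of this type. So is the law $G_{\vec\mu}$ with $\check G_{\vec\mu}(t)=\prod_j(1+t_j^2)^{-\mu_j/2}$, which has a density for $\vec\mu\in(0,\infty)^d$. Let $\cG$ be the set of finite mixtures, with positive weights, of Laplace-type laws.

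\begin{lemma}\label{lem:examples}
1) Every $G\in\cG$ is polyhedral. The profile of (\ref{eq:type}) is $\sum_i\gamma_i\max_{j\in J_i}x_j$, where $J_i$ indexes the nonzero columns of $A_i$. The profile of a mixture is the minimum of the profiles of its components.

2) Let $I$ be a compact interval of positive length, $\vec\mu:I\to(0,\infty)^d$ a continuous map, and $\gamma>0$. Then
$$
\check G(t)=(1+|t|^2)^{-\gamma/2}\,\frac1{|I|}\int_I\check G_{\vec\mu(\theta)}(t)\,{\rm d}\theta
$$
defines a regular noise with profile $\gamma\max_jx_j+\min_{\theta\in I}\langle\vec\mu(\theta),x\rangle$.
\end{lemma}

\section{Minimax rates over the scale of anisotropic Nikol'skii classes}

\subsection{Selection rule}

Let $\cK$ be a real even Schwartz function on $\bR$ with $1_{[-1/2,1/2]}\le\check\cK\le1_{[-1,1]}$. Put $K(x)=\prod_j\cK(x_j)$, $K_h=V_h^{-1}K(\cdot/h)$ and $\mathbf k=\|K\|_1$. Define $M_h$ by $\check M_h(t)=\check K(ht)/\check G(t)$. For $h\in(0,1]^d$ and $m>0$ set
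$$
\hat f_h(x)=\frac1n\sum_{i=1}^nM_h(x-Z_i),\qquad
\lambda(m)=\ln\Big(1+\frac1m\Big),\qquad
U(h,m)=D(h)\sqrt{\frac{\lambda(m)}{nV_h}} .
$$
Then $\bE_f\hat f_h=K_h\star f$. Let
$$
\cH_n=\big\{h\in\{1,\tfrac12,\tfrac14,\dots\}^d:\ nV_h\ge\ln n\big\},\qquad
\cD_n=\{2^k:\ k\in\bZ\}\cap[n^{-p},n].
$$
We add to $\cH_n$ a symbol $\infty$, with $K_\infty=0$, $\hat f_\infty=0$ and $U(\infty,m)=0$, and call the enlarged set $\cH_n^*$.

One bandwidth will be selected for each of the norms
$$
\|F\|_{(m)}=\sup\Big\{\int F\upsilon:\ \|\upsilon\|_1\le1,\ \|\upsilon\|_\infty\le1/m\Big\},\qquad m\in\cD_n .
$$
For any $m>0$, this norm is the largest average of $|F|$ over a set of measure $m$. Put
\begin{align*}
\hat R_m(h)&=\max_{\eta\in\cH_n^*}\Big[\|K_h\star\hat f_\eta-\hat f_\eta\|_{(m)}-\varkappa U(\eta,m)\Big]_+,\\
\hat h(m)&=\arg\min_{h\in\cH_n^*}\big[\hat R_m(h)+\varkappa U(h,m)\big],
\end{align*}
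with ties broken in a fixed order. The constant $\varkappa$ is given by Lemma \ref{lem:noise} and depends only on $G,\cK,p$ and $Q$.

Let $\hat f^{(k)}=\hat f_{\hat h(2^k)}$ if $2^k\in\cD_n$, and $\hat f^{(k)}=0$ for all other $k\in\bZ$. Our estimator is the finite sum of truncated increments
\begin{equation}\label{eq:est}
\hat f=\sum_{k\in\bZ}{\rm sign}(Y_k)\,\min\big\{|Y_k|,\ \|Y_k\|_{(2^k)}\big\},\qquad Y_k=\hat f^{(k+1)}-\hat f^{(k)} .
\end{equation}
For fixed $m$, the selection follows the scheme of \cite{GL11}. The norms $\|\cdot\|_{(m)}$, and the use of telescoping sums with Hardy's inequality, come from real interpolation; see \cite{BS}.

\subsection{Anisotropic Nikol'skii classes}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Put $\Delta_{t,j}F=F(\cdot+t\mathbf e_j)-F$, and let $\Delta^k_{t,j}$ be the $k$th power of this operator.

\begin{definition}\label{def:nik}
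Let $\vec\beta,\vec L\in(0,\infty)^d$ and $\vec r\in[1,\infty]^d$. The class $\bN_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $F$ such that, for each $j$ and some integer $k_j>\beta_j$,
$$
\|F\|_{r_j}\le L_j,\qquad\|\Delta^{k_j}_{t,j}F\|_{r_j}\le L_j|t|^{\beta_j}\quad\text{for all }t\in\bR .
$$
\end{definition}

\subsection{Main results}

For $u\in[0,1]$ and $s\in[1,\infty]$ put
$$
\ell_s(u)=(1-u)\Big(1-\frac1s\Big)+\frac us,\qquad
x(u)=\Big(\frac{\ell_{r_1}(u)}{\beta_1},\dots,\frac{\ell_{r_d}(u)}{\beta_d}\Big).
$$
The set $\{u\in[0,1]:|x(u)|_1\ge2u-1\}$ is an interval $[0,\bar u]$. We have $\bar u>1/2$ and $(1-\bar u)/(2\bar u-1)=\nu$, so $\bar u=1$ exactly when $\tau\le0$. For a profile $\Lambda$ define
\begin{equation}\label{eq:rho}
\cE(u)=\min(1,2-2u)+|x(u)|_1+2\Lambda(x(u)),\qquad
\rho(\Lambda)=\min_{0\le u\le\bar u}\frac{\ell_p(u)}{\cE(u)} .
\end{equation}
Note that $\cE\ge1$ on $[0,\bar u]$.

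\subsubsection{\textsf{The minimax rate}}

\begin{theorem}\label{th:rate}
Let $G$ be regular with profile $\Lambda$, and write $\rho=\rho(\Lambda)$. Fix $p\in(1,\infty)$ and the parameters of $\bF$.

1) Both $\phi_n(\bF)$ and $\cR_n[\hat f;\bF]$ are $n^{-\rho+o(1)}$.

2) Let $G$ be polyhedral. For all but finitely many $p$, the minimum in (\ref{eq:rho}) is attained at a single point $u^*$. Whenever this is so,
$$
\phi_n(\bF)\asymp\cR_n[\hat f;\bF]\asymp
\begin{cases}
n^{-\rho},&u^*\le1/2,\\
(\ln n/n)^{\rho},&u^*>1/2 .
\end{cases}
$$
\end{theorem}

$\mathbf{1^0}.$ The variable $u$ describes how concentrated a perturbation of $f$ is. It occupies a large set if $u<1/2$, a set of measure one if $u=1/2$, and a small set if $u>1/2$. For $\Lambda=\langle\vec\mu,\cdot\rangle$ the function $\cE$ is affine on $[0,1/2]$ and on $[1/2,\bar u]$. Only the points $0$, $1/2$ and $\bar u$ then matter, and they give the three terms of (\ref{eq:rhomu}). Thus $\rho(\langle\vec\mu,\cdot\rangle)=\rho_{\vec\mu}$.

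$\mathbf{2^0}.$ If the $r_j$ are not all equal, the direction of $x(u)$ changes with $u$. Concentrated perturbations and spread-out ones then oscillate fastest along different axes, and the shape of $\Lambda$ enters the rate. In example (\ref{eq:example}) we have $x(u)=(u,1-u)$, $\bar u=1$ and $\ell_2\equiv1/2$. The three profiles are $2x_1$, $2x_2$ and $2\min(x_1,x_2)$. The maxima of $\cE$ are $5$, $6$ and $4$, attained only at $u=1$, $u=0$ and $u=1/2$ respectively.

$\mathbf{3^0}.$ A zone can disappear. Take the same class and the spherical Laplace law. Then $\cE$ has the values $6,4,5$ at $0,1/2,1$, and $\rho=\min\{(1-1/p)/6,\ 1/(5p)\}$. No $p$ belongs to the dense zone.

\subsubsection{\textsf{The gain from mixing}}

\begin{theorem}\label{th:mix}
Let $G$ be a mixture, with positive weights, of finitely many laws $G_k\in\cG$. Let $\rho$ and $\rho_k$ be the minimax exponents for $G$ and $G_k$.

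1) We always have $\ \max_k\rho_k\le\rho\le2\max_k\rho_k$.

2) If $r_1=\dots=r_d$, then $\rho=\max_k\rho_k$.

3) If $\min_jr_j<p<\max_jr_j$, there are two product densities of the form $G_{\vec\mu}$ whose mixtures satisfy $\rho>\max(\rho_1,\rho_2)$. If moreover $\min_jr_j=1$, $\max_jr_j=\infty$ and $\tau\le0$, the ratio $\rho/\max(\rho_1,\rho_2)$ can be made arbitrarily close to $2$.
\end{theorem}

$\mathbf{1^0}.$ On the power scale, mixing two noises can therefore nearly square the smaller of the two risks. No number of components from $\cG$, in any dimension, can do better than squaring it. By assertion 2), unequal $\beta_j$ alone produce no gain.

$\mathbf{2^0}.$ For product components, a gain can already be detected by combining the bounds of \cite{LWa,LWb} with the inequality $\check G_1+\check G_2\ge2(\check G_1\check G_2)^{1/2}$, although we have not seen this remarked. To limit the gain one needs a lower bound for the mixture, which those papers do not provide.

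\subsubsection{\textsf{How far the product bound can be improved}}

Let $\cM$ be the set of all $\vec\mu\in(0,\infty)^d$ for which (\ref{eq:LW}) holds with some $c>0$. The best exponent that (\ref{eq:rhomu}) can guarantee is
$$
\rho^{\rm prod}=\sup_{\vec\mu\in\cM}\rho_{\vec\mu}.
$$

\begin{theorem}\label{th:d}
Let $G$ be regular with profile $\Lambda$, and let $\bar\Lambda$ be the infimum of the linear majorants of $\Lambda$. Then $\rho^{\rm prod}=\rho(\bar\Lambda)$ and
$$
\rho^{\rm prod}\le\rho(\Lambda)\le d\,\rho^{\rm prod}.
$$
The first inequality is an equality for all $\vec\beta,\vec r,p$ if and only if $\Lambda$ is concave. The constant $d$ cannot be replaced by a smaller one, even for densities in $\cG$.
\end{theorem}

In particular, for finite mixtures of the laws $G_{\vec\mu}$ the exponent (\ref{eq:rhomu}) is sharp after optimization over $\cM$. For spherical Laplace noise and $d\ge2$ it is not sharp in general. The same holds for a product law rotated by a matrix without zero entries, whose profile is $(\sum_j\mu_j)\max_jx_j$.

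\subsubsection{\textsf{The possible exponents}}

By (\ref{eq:rho}), the minimax exponent of a regular noise is a positive concave function of $1/p\in(0,1)$. The next theorem is a converse, up to scale and on compact ranges of $p$.

\begin{theorem}\label{th:all}
Let $d=2$, $1\le r_1<r_2\le\infty$ and $\beta_1=\beta_2\le1/r_1+1/r_2$. Let $I\subset(1/r_2,1/r_1)$ be a compact interval of positive length, and let $\varphi:(0,1)\to(0,\infty)$ be concave. For every sufficiently small $\e>0$ there is a regular noise with a symmetric density such that
$$
\phi_n(\bF)=n^{-\e\varphi(1/p)+o(1)}\qquad\text{for every $p$ with }1/p\in I .
$$
If $\varphi$ is piecewise affine on $I$ with finitely many pieces, the noise can be taken in $\cG$.
\end{theorem}

For the class in (\ref{eq:example}), $I$ can be any compact subinterval of $(0,1)$. On this single class, finite mixtures produce any number of zones. A smooth, strictly concave $\varphi$ gives an exponent with no elbow and no affine piece in $I$. All these noise densities satisfy the assumption under which \cite{LWb} prove their upper bound.

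\subsubsection{\textsf{Open problems}}

\paragraph{\textsf{Logarithmic factors.}} For non-polyhedral noise, and for the exceptional values of $p$, our upper and lower bounds may differ by a factor $(\ln n)^{1/p}$. We do not determine the exact order there.

\paragraph{\textsf{Unbounded functions.}} We treat only bounded $f$, and our estimator uses the bound $Q$. We do not know what replaces the constant $2$ of Theorem \ref{th:mix} without boundedness.

\section{Proofs of Theorems \ref{th:rate}--\ref{th:all}}

Below, $c$ and $C$ denote positive constants which may change from line to line. They may depend on $G,\cK,p$ and the parameters of $\bF$. They never depend on $n$, $f$, $h$, or the variables $v$ and $m$.

\subsection{Special set of bandwidths}

A perturbation of height $v$ on a set of measure $m$ is compatible with the Nikol'skii conditions if it oscillates at the scales
$$
h_j(v,m)=\big(vm^{1/r_j}\big)^{1/\beta_j},\qquad j=1,\dots,d .
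$$
Bandwidths indexed by the height $v$ were used by \cite{KLP}, \cite{GL14} and \cite{LWb}. Here we keep $m$ as a second free variable. Let $\cS_n$ be the set of pairs of positive numbers $(v,m)$ such that
\begin{equation}\label{eq:S}
v\le1\wedge m^{-1},\qquad V_{h(v,m)}\le m,\qquad v\le U\big(h(v,m),m\big).
\end{equation}
The first condition reflects the $\bL_\infty$ and $\bL_1$ constraints and ensures $h(v,m)\in(0,1]^d$. The second says that the set can hold at least one bump. The third says that the bumps are hidden by the noise.

For fixed $m$, the admissible $v$ form an interval $(0,w_n(m)]$. By continuity, one of the three conditions is an equality at $v=w_n(m)$. Put
$$
\Psi_n=\sup_{m>0}m^{1/p}w_n(m).
$$

\subsection{Auxiliary statements}

The following propositions are proved in Section \ref{sec:props}.

\begin{proposition}\label{prop:low}
Under Assumptions \ref{ass:up} and \ref{ass:low}, $\ \phi_n(\bF)\ge\phi_n(\bF\cap\mP)\ge c\Psi_n$.
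\end{proposition}

\begin{proposition}\label{prop:oracle}
Put $O_f(m)=\min_{h\in\cH_n^*}\{\|K_h\star f-f\|_{(m)}+U(h,m)\}$. Under Assumption \ref{ass:up}, for $n\ge3$ and $f\in\bF$,
$$
\bE_f\|\hat f-f\|_p^p\le C\sum_{m\in\cD_n}m\,O_f^p(m)+C\big(n^{1-p}+n^{-p/2}\ln n\big).
$$
\end{proposition}

\begin{proposition}\label{prop:up}
Under Assumption \ref{ass:up}, for all large $n$,
$$
\cR_n^p[\hat f;\bF]\le C\Psi_n^p+C\sum_{m\in\cD_n}m\,w_n^p(m)\le C\Psi_n^p\ln n .
$$
\end{proposition}

We extend $\ell_s$, $x$ and $\cE$ to the quadrant by homogeneity, identifying $u$ with $(1-u,u)$. Thus, for $z=(z_1,z_2)\ge0$,
$$
\ell_s(z)=\Big(1-\frac1s\Big)z_1+\frac{z_2}s,\qquad
\cE(z)=\min(z_1+z_2,2z_1)+|x(z)|_1+2\Lambda(x(z)).
$$
The function $\cE$ is nondecreasing in $z$. On the cone $\cC=\{t(1-u,u):t\ge0,\ 0\le u\le\bar u\}$ we have $\cE(z)\ge|z|_1$ and $\ell_p(z)\ge\rho(\Lambda)\cE(z)$.

\subsection{Proof of Theorem \ref{th:rate}}

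$\mathbf{1^0}.$ Substitute $z=\big(\ln\frac1v,\ln\frac1{vm}\big)$. Then $vm^{1/s}=e^{-\ell_s(z)}$, $h_j(v,m)=e^{-x_j(z)}$, $m=e^{z_1-z_2}$, and
$$
\ln\lambda(m)=-(z_1-z_2)_++\ln\big(1+(z_2-z_1)_+\big)+O(1).
$$
The first two conditions in (\ref{eq:S}) mean that $z\in\cC$. The third becomes
\begin{equation}\label{eq:feas}
\ln n\le\cE(z)+\ln\big(1+(z_2-z_1)_+\big)+{\rm rem}(z).
\end{equation}
Here ${\rm rem}$ does not depend on $n$, and $|{\rm rem}(z)|\le\e|z|_1+C_\e$ for every $\e>0$. For polyhedral $G$ it is bounded.

$\mathbf{2^0}.$ Fix $\e>0$. If $z\in\cC$ satisfies (\ref{eq:feas}), then $\ln n\le(1+\e)\cE(z)+C_\e$. Hence $\ell_p(z)\ge\rho(\ln n-C_\e)/(1+\e)$.

Conversely, on the ray of a minimizer in (\ref{eq:rho}), take the point with $\cE(z)=(1+\e)\ln n$. It satisfies (\ref{eq:feas}) for large $n$, and $\ell_p(z)=(1+\e)\rho\ln n$. Therefore $\Psi_n=n^{-\rho+o(1)}$. Propositions \ref{prop:low} and \ref{prop:up} now give the first assertion.

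$\mathbf{3^0}.$ Let $G$ be polyhedral. Finitely many nodes, independent of $p$ and including $0$ and $\bar u$, cut $[0,\bar u]$ into intervals on which $\cE$ is affine. On each interval, $\ell_p/\cE$ is constant or strictly monotone. So if the minimizer is not unique, $\ell_p/\cE$ takes the same value at two distinct nodes.

For fixed $u$, the quantity $\ell_p(u)/\cE(u)$ is an affine function of $1/p$. Its values at $1/p=0$ and $1/p=1$ are in the proportion $(1-u):u$. Distinct nodes thus give distinct affine functions, which agree for at most one $p$. Hence only finitely many $p$ are exceptional.

$\mathbf{4^0}.$ Suppose that the minimizer $u^*$ is unique. Put $T_n=\ln n$ if $u^*\le1/2$, and $T_n=\ln(n/\ln n)$ otherwise. Let $z^*$ be the point on the ray of $u^*$ with $\cE(z^*)=T_n$. In both cases
\begin{equation}\label{eq:Tn}
\ln n=T_n+\ln\big(1+(z_2^*-z_1^*)_+\big)+O(1).
\end{equation}
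The point of this ray with $\cE(z)=T_n+C$ therefore satisfies (\ref{eq:feas}) if $C$ is large. So $\Psi_n\ge ce^{-\rho T_n}$, and Proposition \ref{prop:low} gives the lower bound.

Now let $z=t(1-u,u)\in\cC$ satisfy (\ref{eq:feas}). Since $\cE$ is piecewise affine and $u^*$ is unique,
$$
\ell_p(z)-\rho\cE(z)\ge ct|u-u^*| .
$$
Passing through the point $t(1-u^*,u^*)$, and using that $\cE$ is Lipschitz in $u$, we also get
$$
|z-z^*|_1\le Ct|u-u^*|+|\cE(z)-T_n| .
$$
Finally, (\ref{eq:feas}) and (\ref{eq:Tn}) give $(T_n-\cE(z))_+\le\ln(1+|z-z^*|_1)+C$. Together these three bounds yield
\begin{align*}
\ell_p(z)-\rho T_n&=\big[\ell_p(z)-\rho\cE(z)\big]+\rho|\cE(z)-T_n|-2\rho\big(T_n-\cE(z)\big)_+\\
&\ge c|z-z^*|_1-C .
\end{align*}
With $m^*=e^{z_1^*-z_2^*}$, it follows that
$$
m\,w_n^p(m)\le Ce^{-p\rho T_n}e^{-c|\ln(m/m^*)|},\qquad m>0 .
$$
The last factor has a bounded sum over dyadic $m$. Proposition \ref{prop:up} gives $\cR_n[\hat f;\bF]\le Ce^{-\rho T_n}$. \qed

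\subsection{Proof of Theorem \ref{th:mix}}

Let $\Lambda_k$ and $\cE_k$ correspond to $G_k$. By Lemma \ref{lem:examples}, $\cE=\min_k\cE_k$. By Theorem \ref{th:rate},
$$
\frac1\rho=\max_{z\in\Sigma}\min_k\cE_k(z),\qquad\frac1{\rho_k}=\max_{z\in\Sigma}\cE_k(z),
$$
where $\Sigma$ is the segment $\{z\in\cC:\ell_p(z)=1\}$.

$\mathbf{1^0}.$ Clearly $\rho\ge\rho_k$ for all $k$. Let $z^0$ be the midpoint of $\Sigma$. If $z\in\Sigma$, then $2z^0-z\in\Sigma$, so $z\le2z^0$. Monotonicity and homogeneity give $1/\rho_k\le2\cE_k(z^0)$. Hence $\min_k1/\rho_k\le2\cE(z^0)\le2/\rho$.

$\mathbf{2^0}.$ If all $r_j$ equal $r$, then $\Lambda_k(x(z))=\ell_r(z)\Lambda_k(1/\vec\beta)$. The same $k$ therefore minimizes $\cE_k(z)$ for every $z$, and $\rho=\rho_k$ for this $k$.

$\mathbf{3^0}.$ Renumber the coordinates so that $r_1=\min_jr_j$ and $r_2=\max_jr_j$. Write $1/p=\vartheta_1/r_1+\vartheta_2/r_2$ with $\vartheta_k>0$ and $\vartheta_1+\vartheta_2=1$. Then $\ell_p=\vartheta_1\ell_{r_1}+\vartheta_2\ell_{r_2}$.

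Put $b_k=\max_\Sigma\ell_{r_k}$. We have $\ell_{r_k}(u)-\ell_p(u)=(2u-1)(1/r_k-1/p)$, and $1/2$ is interior to $[0,\bar u]$. Hence $b_1,b_2>1$. For $N>0$ take $G_k=G_{\vec\mu^{(k)}}$, where
$$
\vec\mu^{(k)}=(2,\dots,2)+\frac{N\beta_k}{b_k}\mathbf e_k,\qquad k=1,2 .
$$
On $\Sigma$ we then have $\cE_k=2N\ell_{r_k}/b_k+O(1)$ as $N\to\infty$. So $1/\rho_k=2N+O(1)$. On the other hand, on $\Sigma$,
$$
(\vartheta_1b_1+\vartheta_2b_2)\min_k\frac{\ell_{r_k}}{b_k}\le\vartheta_1\ell_{r_1}+\vartheta_2\ell_{r_2}=1 .
$$
Consequently
$$
\liminf_{N\to\infty}\frac{\rho}{\max(\rho_1,\rho_2)}\ge\vartheta_1b_1+\vartheta_2b_2>1 .
$$
If $r_1=1$, $r_2=\infty$ and $\tau\le0$, then $\cC$ is the whole quadrant, $\ell_{r_1}(z)=z_2$ and $\ell_{r_2}(z)=z_1$. In this case $b_k=1/\vartheta_k$, so $\vartheta_1b_1+\vartheta_2b_2=2$. \qed

\subsection{Proof of Theorem \ref{th:d}}

$\mathbf{1^0}.$ The set $\cM$ is convex, as one sees by taking geometric means in (\ref{eq:LW}). If $\vec\mu\in\cM$, then $D(h)\le C\prod_jh_j^{-\mu_j}$, so $\langle\vec\mu,\cdot\rangle\ge\Lambda$.

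Conversely, suppose $\langle\vec\mu,\cdot\rangle\ge\Lambda$. Then $\vec\mu\ge0$, and $D(h)\le C_\e\prod_jh_j^{-\mu_j-\e}$ for every $\e>0$. The choice $h_j=1/(1\vee|t_j|)$ shows that $\vec\mu+(\e,\dots,\e)\in\cM$. Thus $\bar\Lambda=\inf_{\vec\mu\in\cM}\langle\vec\mu,\cdot\rangle$.

Let $\cE_{\vec\mu}$ correspond to the profile $\langle\vec\mu,\cdot\rangle$, and fix $y>0$. The function $y\cE_{\vec\mu}(u)-\ell_p(u)$ is continuous, affine in $\vec\mu\in\cM$, and concave in $u$ on the compact interval $[0,\bar u]$. Under these conditions the minimax theorem of \cite{Sion} gives
$$
\inf_{\vec\mu\in\cM}\max_u\big[y\cE_{\vec\mu}(u)-\ell_p(u)\big]=\max_u\inf_{\vec\mu\in\cM}\big[y\cE_{\vec\mu}(u)-\ell_p(u)\big].
$$
The left side is negative exactly when $y<\rho^{\rm prod}$. The right side is negative exactly when $y<\rho(\bar\Lambda)$. Hence $\rho^{\rm prod}=\rho(\bar\Lambda)$.

$\mathbf{2^0}.$ Let $x\in(0,\infty)^d$. For every $x'\ge0$, monotonicity and homogeneity give
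$$
\Lambda(x')\le\Lambda(x)\max_j\frac{x'_j}{x_j}\le\Lambda(x)\sum_j\frac{x'_j}{x_j}.
$$
This linear majorant equals $d\Lambda(x)$ at $x'=x$. So $\Lambda\le\bar\Lambda\le d\Lambda$ on $(0,\infty)^d$. The inequalities extend to the boundary, because $\bar\Lambda$ is nondecreasing and $\Lambda$ is continuous. By (\ref{eq:rho}), $\rho(\bar\Lambda)\le\rho(\Lambda)\le d\rho(\bar\Lambda)$.

$\mathbf{3^0}.$ If $\Lambda$ is concave, it has a supporting affine function at each point of $(0,\infty)^d$. By homogeneity this function is linear. Hence $\bar\Lambda=\Lambda$ on $(0,\infty)^d$, and on the boundary as before.

For the converse take $r_1=\dots=r_d=p$. Then $x(u)=\ell_p(u)/\vec\beta$, and
\begin{equation}\label{eq:homog}
\frac1{\rho(\Lambda)}=\frac1{\rho(0)}+2\Lambda(1/\vec\beta),\qquad
\frac1{\rho(\bar\Lambda)}=\frac1{\rho(0)}+2\bar\Lambda(1/\vec\beta).
\end{equation}
If these agree for all $\vec\beta$, then $\Lambda$ coincides with the concave function $\bar\Lambda$ on $(0,\infty)^d$. By continuity, $\Lambda$ is concave.

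Finally, let $\check G(t)=(1+|t|^2)^{-\gamma/2}$. Then $\Lambda(x)=\gamma\max_jx_j$ and $\bar\Lambda(x)=\gamma|x|_1$. For equal $\beta_j$, (\ref{eq:homog}) shows that $\rho(\Lambda)/\rho(\bar\Lambda)\to d$ as $\gamma\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:all}}

Write $\beta=\beta_1=\beta_2$. The hypothesis on $\beta$ means $\tau\le0$, so $\bar u=1$.

$\mathbf{1^0}.$ We first construct the noise. The affine functions $x_1(u)$ and $x_2(u)$ are linearly independent. Hence every affine function of $u$ is a linear form in $x(u)$. Put $\gamma=\beta/[2(1/r_1-1/r_2)]$. Then $1-2u=2\gamma(x_2(u)-x_1(u))$, and
$$
\min(1,2-2u)=2-2u-(1-2u)_+=2-2u+2\gamma x_1(u)-2\gamma\max_jx_j(u).
$$
Therefore, for some $\vec b\in\bR^2$,
$$
\min(1,2-2u)+|x(u)|_1=2\langle\vec b,x(u)\rangle-2\gamma\max_jx_j(u).
$$
For $\theta\in I$ write $\theta=\vartheta_1(\theta)/r_1+\vartheta_2(\theta)/r_2$ with $\vartheta_1+\vartheta_2=1$. Both weights are continuous and positive on $I$, and $\ell_{1/\theta}(u)=\beta\langle\vec\vartheta(\theta),x(u)\rangle$. Put
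$$
\vec\mu(\theta)=\frac{\beta\,\vec\vartheta(\theta)}{2\e\varphi(\theta)}-\vec b .
$$
This map is continuous, and for small $\e$ it takes values in $(0,\infty)^2$. Let $G$ be the noise of Lemma \ref{lem:examples}, 2), with this $\gamma$ and this $\vec\mu(\cdot)$. It has a symmetric density. The terms containing $\gamma$ and $\vec b$ cancel in (\ref{eq:rho}), which leaves
\begin{equation}\label{eq:dual}
\cE(u)=\min_{\theta\in I}\frac{\ell_{1/\theta}(u)}{\e\varphi(\theta)} .
\end{equation}

$\mathbf{2^0}.$ Let $1/p\in I$. Taking $\theta=1/p$ in (\ref{eq:dual}) gives $\rho\ge\e\varphi(1/p)$.

A supporting line of $\varphi$ at $1/p$ is positive on $(0,1)$. It can therefore be written as $\theta\mapsto t\ell_{1/\theta}(u)$ with $t>0$ and $u\in[0,1]$. For this $u$, the minimum in (\ref{eq:dual}) is attained at $\theta=1/p$. So $\ell_p(u)/\cE(u)=\e\varphi(1/p)$. Hence $\rho=\e\varphi(1/p)$, and Theorem \ref{th:rate} applies.

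$\mathbf{3^0}.$ If $\varphi$ is piecewise affine on $I$, the ratio in (\ref{eq:dual}) is monotone in $\theta$ on each piece. The minimum is then attained at an endpoint of a piece. Replace the integral in Lemma \ref{lem:examples}, 2), by the average over these endpoints. The resulting noise belongs to $\cG$ and has the same $\cE$. \qed

\section{Proofs of Propositions \ref{prop:low}, \ref{prop:oracle} and \ref{prop:up}}\label{sec:props}

The following properties of $\|\cdot\|_{(m)}$ are immediate from its definition. For $s\in[1,\infty]$,
\begin{equation}\label{eq:norm}
\|F\star F'\|_{(m)}\le\|F\|_1\|F'\|_{(m)},\qquad
\|F\|_{(m)}\le m^{-1/s}\|F\|_s,\qquad
\|F\|_{(m)}\le2\|F\|_{(2m)} .
\end{equation}
Moreover, the set $\{|F|>\|F\|_{(m)}\}$ has measure at most $m$.

Put $\xi_h=\hat f_h-K_h\star f$ and
$$
\zeta_m=\max_{h\in\cH_n}\big[(1+\mathbf k)\|\xi_h\|_{(m)}-\varkappa U(h,m)\big]_+ .
$$
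The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:noise}
Under Assumption \ref{ass:up} there is $\varkappa=\varkappa(G,\cK,p,Q)$ such that $\bE_f\zeta_m^p\le C(\lambda(m)/n)^{p/2}$ for all $n\ge3$, $m\ge n^{-p}$ and $f\in\bF$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $f\in\bF$, $0<v\le1\wedge m^{-1}$ and $b\ge1$. Let $h\in(0,1]^d$ satisfy $h(v,m)\le h\le b\,h(v,m)$. Then $\|K_h\star f-f\|_{(m)}\le C_bv$. If in addition $\tau>0$, $m\le1$ and $v=m^\nu$, then $\|K_h\star f-f\|_\infty\le C_bv$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:low}}

Fix $(v,m)\in\cS_n$. Write $h=h(v,m)$, $V=V_h$, $D=D(h)$ and $\bar m=m\vee1$. We show that $\phi_n(\bF\cap\mP)\ge cvm^{1/p}$. The Cauchy-type background and the weighted Plancherel identity used below go back to \cite{Fan}; see also \cite{LWa}.

$\mathbf{1^0}.$ \emph{The bump.} The cube $B$ of Assumption \ref{ass:low} contains a closed cube $B'$ of side $a/3$ which avoids the origin. Let $t^0$ be its centre. Fix a real even Schwartz function $\chi$ with $\chi(0)=1$ and $\check\chi$ supported in $[-a/6,a/6]^d$. Put
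$$
\psi(x)=\chi(x)\cos\langle t^0,x\rangle .
$$
Then $\check\psi$ is supported in $B'\cup(-B')$, $\int\psi=0$ and $\psi(0)=1$. Since $t^0\in[-2,2]^d$, all Schwartz seminorms of $\psi$ are bounded uniformly in $h$. So there are $\delta\in(0,1/2)$ and $T\ge1$, independent of $h$, such that
\begin{equation}\label{eq:bump}
\psi(x)\ge\frac12,\qquad\sum_{k\in\bZ^d\setminus\{0\}}|\psi(x-Tk)|\le\frac18,\qquad x\in[-\delta,\delta]^d .
\end{equation}

$\mathbf{2^0}.$ \emph{The background.} Let $W(x)=\prod_j(1+x_j^2)^{-1}$, and fix integers $k_j>\beta_j$. For a large constant $\sigma\ge1$, the density $W_\sigma=(\pi\sigma)^{-d}W(\cdot/\sigma)$ satisfies
$$
\|W_\sigma\|_\infty\le Q/2,\qquad\|W_\sigma\|_{r_j}\le L_j/2\ \text{ if }r_j>1,\qquad
\|\Delta_{t,j}^{k_j}W_\sigma\|_{r_j}\le L_j|t|^{\beta_j}/2 .
$$
Let $S=[0,16T\bar m]\times[0,T]^{d-1}$. Let $f_0$ be the convolution of $W_\sigma$ with the uniform density on $S$; it obeys the same three bounds.

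Each $y\in S$ lies in a unit cube contained in $S$. Also, $W(x-x')\ge2^{-d}W(x)W(x')$ for all $x,x'$. Hence
\begin{equation}\label{eq:back}
f_0(x)\ge\frac c{\bar m}W(x-y),\qquad(f_0\star G)(x)\ge\frac c{\bar m}W(x-y),\qquad x\in\bR^d,\ y\in S .
\end{equation}

$\mathbf{3^0}.$ \emph{The family.} Put $N=\lfloor m/V\rfloor$ and $P=\lfloor16\bar m/m\rfloor$. Then $P\ge16$, and $N\ge m/(2V)$ because $V\le m$. The grid $\{Thk:k\in\bZ^d\}$ has at least $16\bar m/V\ge NP$ points in $S$. Choose distinct such points $y_{i,l}$, $i\le N$, $l\le P$. For $\mathbf l\in\{1,\dots,P\}^N$ put
$$
f_{\mathbf l}=f_0+F_{\mathbf l},\qquad F_{\mathbf l}(x)=\e v\sum_{i=1}^N\psi\Big(\frac{x-y_{i,l_i}}h\Big),
$$
where $\e>0$ is a small constant.

We have $|\psi|\le CW^2$ and $W(x/h)\le W(x)$. By (\ref{eq:back}) and $v\bar m\le1$,
$$
|F_{\mathbf l}(x)|\le C\e v\,\sup_{y\in S}W(x-y)\sum_{k\in\bZ^d}W(x/h-Tk)\le C\e f_0(x).
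$$
For small $\e$, therefore, $f_{\mathbf l}$ is a probability density between $f_0/2$ and $2f_0$. In particular $\|f_{\mathbf l}\|_\infty\le Q$ and $\|f_{\mathbf l}\|_{r_j}\le L_j$ for all $j$.

For $k\in\{0,k_j\}$, the bound $\|\partial_j^kF_{\mathbf l}\|_s\le C\e vh_j^{-k}m^{1/s}$ holds for $s=1$ and $s=\infty$, hence for all $s$. Since $vm^{1/r_j}=h_j^{\beta_j}$,
$$
\|\Delta_{t,j}^{k_j}F_{\mathbf l}\|_{r_j}\le C\e h_j^{\beta_j}\min\big(1,|t/h_j|^{k_j}\big)\le C\e|t|^{\beta_j}.
$$
Thus $f_{\mathbf l}\in\bF\cap\mP$ for small $\e$.

$\mathbf{4^0}.$ \emph{The divergence.} The function $H=\psi(\cdot/h)\star G$ has Fourier transform $V\check\psi(ht)\check G(t)$, supported in a set of measure at most $C/V$. We have $\check G(-t)=\overline{\check G(t)}$ and $h\le1$. So Assumption \ref{ass:low} and Leibniz's rule give $|\mD^J\check H|\le CV/D$. By Plancherel's identity,
$$
\int\frac{H^2}W=(2\pi)^{-d}\sum_J\|\mD^J\check H\|_2^2\le\frac{CV}{D^2}.
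$$
Let $\mathbf l$ and $\mathbf l'$ differ in one coordinate. Bound the Kullback divergence between the corresponding laws of the sample by $n$ times the $\chi^2$-divergence of one observation. By (\ref{eq:back}) and the third condition in (\ref{eq:S}), it is at most
$$
2n\int\frac{[(F_{\mathbf l}-F_{\mathbf l'})\star G]^2}{f_0\star G}\le C\e^2\,\frac{nv^2\bar mV}{D^2}\le C\e^2\bar m\lambda(m)\le C\e^2\ln P .
$$
The last step uses $\bar m\lambda(m)\le1$ for $m\ge1$, and $1+1/m\le P$ for $m<1$. We fix $\e$ so small that the bound is at most $\frac14\ln P$.

Let $\mathbf l$ be uniformly distributed, and condition on all its coordinates except $l_i$. By Fano's inequality, any estimator of $l_i$ is wrong with probability at least
$$
1-\frac{\frac14\ln P+\ln2}{\ln P}\ge\frac12 .
$$

$\mathbf{5^0}.$ \emph{The loss.} The cells $y_{i,l}+h[-\delta,\delta]^d$ are disjoint. By (\ref{eq:bump}), on the cell $(i,l)$ we have $F_{\mathbf l}\ge3\e v/8$ if $l_i=l$, and $|F_{\mathbf l}|\le\e v/8$ otherwise.

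Given an estimator $\tilde f$, let $\tilde l_i$ maximize over $l$ the average of $\tilde f-f_0$ on the cell $(i,l)$. Suppose $\tilde l_i\ne l_i$. Then the average of $|\tilde f-f_{\mathbf l}|$ is at least $\e v/8$ on one of the cells $(i,l_i)$ and $(i,\tilde l_i)$. By Jensen's inequality,
$$
\|\tilde f-f_{\mathbf l}\|_p^p\ge(\e v/8)^p(2\delta)^dV\,\#\{i:\tilde l_i\ne l_i\}.
$$
Averaging over $\mathbf l$ and the data gives $\cR_n^p[\tilde f;\bF\cap\mP]\ge cv^pNV\ge cv^pm$. \qed

\subsection{Proof of Proposition \ref{prop:oracle}}

$\mathbf{1^0}.$ Fix $m\in\cD_n$ and $h\in\cH_n^*$, and omit $m$ from the notation. The identity
$$
K_h\star\hat f_\eta-\hat f_\eta=K_\eta\star(K_h\star f-f)+K_h\star\xi_\eta-\xi_\eta
$$
and (\ref{eq:norm}) give $\hat R(h)\le\mathbf k\|K_h\star f-f\|+\zeta$. Since $K_h\star\hat f_{\hat h}=K_{\hat h}\star\hat f_h$,
$$
\|\hat f_{\hat h}-\hat f_h\|\le\hat R(h)+\varkappa U(\hat h)+\hat R(\hat h)+\varkappa U(h)\le2\hat R(h)+2\varkappa U(h).
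$$
Also $\|\hat f_h-f\|\le\|K_h\star f-f\|+\varkappa U(h)+\zeta$. Minimizing over $h$, we obtain
\begin{equation}\label{eq:GL}
\|\hat f_{\hat h(m)}-f\|_{(m)}\le CO_f(m)+3\zeta_m .
\end{equation}

$\mathbf{2^0}.$ Put $e_k=\|\hat f^{(k)}-f\|_{(2^k)}$. By (\ref{eq:norm}), $\|Y_k\|_{(2^k)}\le e_k+2e_{k+1}$. The $k$th term of (\ref{eq:est}) is bounded by this number, and it differs from $Y_k$ only on a set of measure at most $2^k$.

Fix $l\in\bZ$, and note that $\sum_{k<l}Y_k=\hat f^{(l)}$. Outside a set of measure at most $\sum_{k<l}2^k+2^l=2^{l+1}$, we have
$$
|\hat f-f|\le e_l+\sum_{k\ge l}(e_k+2e_{k+1})\le3\sum_{k\ge l}e_k .
$$
This bounds the decreasing rearrangement of $|\hat f-f|$ on $[2^{l+1},2^{l+2}]$. Hence, by Young's inequality for sequences,
$$
\|\hat f-f\|_p^p\le2\cdot3^p\sum_{l\in\bZ}\Big(\sum_{k\ge l}2^{(l-k)/p}\,2^{k/p}e_k\Big)^p\le C\sum_{k\in\bZ}2^ke_k^p .
$$

$\mathbf{3^0}.$ If $2^k\notin\cD_n$, then $e_k=\|f\|_{(2^k)}\le Q\wedge(R2^{-k})$. These terms contribute at most $Cn^{1-p}$. For the other terms apply (\ref{eq:GL}) and Lemma \ref{lem:noise}. Since $\lambda(m)\le1/m$, and the sum of $m\lambda^{p/2}(m)$ over dyadic $m\le1$ is finite,
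$$
\sum_{m\in\cD_n}m\big(\lambda(m)/n\big)^{p/2}\le C\big(n^{1-p}+n^{-p/2}\ln n\big).
$$
The proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:up}}

$\mathbf{1^0}.$ \emph{Rounding.} Let $v\le1\wedge m^{-1}$, $h=h(v,m)$, and suppose that $v=U(h,m)$. We claim that some $h'\in\cH_n$ satisfies $h\le h'\le Ch$.

We have $nV_h\ge\lambda(m)/v^2$ and $\lambda(m)\ge(1\wedge m^{-1})\ln2\ge v\ln2$. Hence $nV_h\ge(\ln2)/v$ and $nV_h\ge\lambda(m)$. It follows that
$$
\ln(1/V_h)\le C\big[\ln(1/v)+\lambda(m)\big]\le CnV_h .
$$
So $\ln n=\ln(nV_h)+\ln(1/V_h)\le C_1nV_h$ for some $C_1\ge1$.

Let $h'_j$ be the smallest integer power of $2$ which is at least $(C_1h_j)\wedge1$. Either $h'=(1,\dots,1)$ or $V_{h'}\ge C_1V_h$. In both cases $h'\in\cH_n$, which proves the claim. Note that $U(h',\cdot)\le U(h,\cdot)$.

$\mathbf{2^0}.$ Let $m\in\cD_n$ and $v=w_n(m)$. If $v=1\wedge m^{-1}$, the choice $h=\infty$ gives $O_f(m)\le(Q\vee R)v$. If $v=U(h(v,m),m)$, step $\mathbf{1^0}$ and Lemma \ref{lem:bias} give $O_f(m)\le Cv$.

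$\mathbf{3^0}.$ For the remaining $m$, the first and third inequalities in (\ref{eq:S}) are strict, and $V_{h(v,m)}=m$. Then $v<1$, $m<1$ and $v^{\sum_j1/\beta_j}=m^\tau$. This forces $\tau>0$ and $v=m^\nu$.

The function $y\mapsto y^{-\nu}U(h(y^\nu,y),y)$ is continuous and strictly decreasing on $(0,1]$. It exceeds $1$ at each remaining $m$. For large $n$ it is less than $1$ at $y=1$. So it equals $1$ at a unique point $m_0$, which is larger than all the remaining $m$. Moreover $(m_0^\nu,m_0)\in\cS_n$.

Apply step $\mathbf{1^0}$ to this pair, and use the uniform bound of Lemma \ref{lem:bias}. Since $\lambda(m)\le\lambda(m_0)+\ln(m_0/m)$ for $m<m_0$, we get
$$
O_f(m)\le Cm_0^\nu+m_0^\nu\sqrt{\lambda(m)/\lambda(m_0)}\le Cm_0^\nu\sqrt{1+\ln(m_0/m)} .
$$
The sum of $mO_f^p(m)$ over dyadic $m<m_0$ is therefore at most $Cm_0^{1+p\nu}\le C\Psi_n^p$.

$\mathbf{4^0}.$ Since $D\ge1$, the set $\cS_n$ contains $(1/(2n),n)$. It also contains $(v,1)$ for $v=(n^{-1}\ln2)^{1/(2+\sum_j1/\beta_j)}$. Hence $n^{1-p}+n^{-p/2}\ln n\le C\Psi_n^p$. Proposition \ref{prop:oracle} now gives the first inequality. The second holds because $\cD_n$ has $O(\ln n)$ elements. \qed

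\section{Appendix}

\subsection{Proof of Lemma \ref{lem:examples}}

Assumption \ref{ass:up} is clear in both parts. Every partial derivative of $1+|At|^2$ is bounded by $C(1+|At|^2)$. Consequently
\begin{equation}\label{eq:logder}
|\mD^J\check G|\le C\check G\quad\text{for all }J
\end{equation}
holds for each factor of (\ref{eq:type}). This property passes to products, and to mixtures of laws sharing the same constant. So it holds for all the laws in the lemma.

1) Fix $h_j=e^{-x_j}$, $x\ge0$. Let $A$ be one of the finitely many matrices involved. Let $J_A$ index its nonzero columns, and put $H_A=\max_{j\in J_A}1/h_j$. Then $1+|At|^2\le CH_A^2$ whenever $ht\in[-2,2]^d$.

Choose $j\in J_A$ with $1/h_j=H_A$, and a row $b$ of $A$ with $b_j\ne0$. Consider the linear form
$$
y\mapsto H_A^{-1}\sum_ib_iy_i/h_i .
$$
Its $i$th coefficient is at most $|b_i|$ in modulus, and its $j$th coefficient is $b_j$. So its modulus is below $\e$ on a subset of $[0,1]^d$ of measure at most $2\e/|b_j|$.

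For a small $\e$, independent of $h$, some $y^0\in[0,1]^d$ avoids these subsets for all $A$. All the forms then exceed $\e/2$ in modulus on a cube $B$ of fixed side centred at $y^0$. Thus $1+|At|^2\asymp H_A^2$ for $ht\in B$, simultaneously for all $A$.

With $\Lambda$ as in the statement, we obtain $\check G(t)\ge ce^{-\Lambda(x)}$ for $ht\in[-2,2]^d$, and $\check G(t)\le Ce^{-\Lambda(x)}$ for $ht\in B$. Hence $D(h)\asymp e^{\Lambda(x)}$. Assumption \ref{ass:low} follows from (\ref{eq:logder}).

2) Here $\check G$ is positive and decreasing in each $|t_j|$, so $D(h)=1/\check G(1/h)$. By (\ref{eq:logder}), Assumption \ref{ass:low} holds with $B\subset[1,2]^d$. Further,
$$
1/D(h)\asymp e^{-\gamma\max_jx_j}\int_Ie^{-\langle\vec\mu(\theta),x\rangle}{\rm d}\theta .
$$
Put $y=\min_\theta\langle\vec\mu(\theta),x\rangle$. The integral is at most $|I|e^{-y}$. By uniform continuity of $\vec\mu(\cdot)$, it is at least $c_\e e^{-y-\e|x|_1}$ for every $\e>0$. This gives the profile. \qed

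\subsection{Proof of Lemma \ref{lem:noise}}

We use two known inequalities, both with universal constants. The first is Rosenthal's inequality in the form given by \cite{Pin}. For independent centred variables $X_i$ and $s\ge2$,
\begin{equation}\label{eq:Ros}
\Big(\bE\Big|\sum_iX_i\Big|^s\Big)^{1/s}\le C\sqrt s\Big(\sum_i\bE X_i^2\Big)^{1/2}+Cs\Big(\sum_i\bE|X_i|^s\Big)^{1/s}.
\end{equation}
The second is the moment form of Talagrand's inequality; see \cite{GLZ}. Let $\Xi$ be the supremum of $|n^{-1}\sum_i(g(Z_i)-\bE g(Z_i))|$ over a countable class of functions with $\|g\|_\infty\le b$ and $\bE g^2(Z_1)\le\sigma^2$. Then for $q\ge1$,
\begin{equation}\label{eq:Tal}
(\bE\,\Xi^q)^{1/q}\le C\big(\bE\,\Xi+\sigma\sqrt{q/n}+bq/n\big).
\end{equation}
In the rest of this proof, constants depend only on $G,\cK,p$ and $Q$. Fix $h\in\cH_n$, and write $V=V_h$, $D=D(h)$ and $U=U(h,m)$. We have $\|\mathfrak p\|_\infty\le Q$. The definition of $M_h$ gives
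$$
\|M_h\|_2\le DV^{-1/2},\qquad\|M_h\|_\infty\le D/V,\qquad\|\check M_h\|_\infty\le D .
$$

$\mathbf{1^0}.$ We show that $\bE_f\|\xi_h\|_{(m)}\le CU$. For $m\ge1$ this follows from (\ref{eq:norm}) with $s=2$, because $\bE_f\|\xi_h\|_2^2\le D^2/(nV)$.

For $m<1$ take $s=2+\ln(1/m)$. Then $m^{-1/s}\le e$, $s\le C\lambda(m)$ and $s\le C\ln n\le CnV$. Apply (\ref{eq:Ros}) at each point $x$ and integrate:
\begin{align*}
\big(\bE_f\|\xi_h\|_s^s\big)^{1/s}&\le C\sqrt{s/n}\,\|M_h^2\star\mathfrak p\|_{s/2}^{1/2}+Csn^{-1+1/s}\|M_h\|_s\\
&\le CD\sqrt{\frac s{nV}}\,\bigg[1+s^{1/s}\Big(\frac s{nV}\Big)^{1/2-1/s}\bigg]\le CU .
\end{align*}
The claim again follows from (\ref{eq:norm}).

$\mathbf{2^0}.$ The norm $\|\xi_h\|_{(m)}$ is a supremum $\Xi$ over the functions $g(z)=\int M_h(x-z)\upsilon(x){\rm d}x$, where $\|\upsilon\|_1\le1$ and $\|\upsilon\|_\infty\le1/m$. A countable $\bL_2$-dense set of such $\upsilon$ suffices. Since $\|\upsilon\|_2\le m^{-1/2}$,
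\begin{gather*}
\|g\|_2\le\min\big(D\|\upsilon\|_2,\|M_h\|_2\big)\le\frac D{\sqrt{m\vee V}},\\
\|g\|_\infty\le\min\big(\|M_h\|_2\|\upsilon\|_2,\|M_h\|_\infty\big)\le\frac D{\sqrt{V(m\vee V)}} .
\end{gather*}
Also $\bE_fg^2(Z_1)\le Q\|g\|_2^2$.

Recall that $D\le CV^{-\Upsilon}$, and take $q=p+(p\Upsilon+p+1)\ln(1/V)$. Then $q\le C\lambda(V)$ and $q\le C\ln n\le CnV$. Therefore
$$
\sigma\sqrt{q/n}+bq/n\le CD\sqrt{\frac{\lambda(V)}{n(m\vee V)}}\le CU .
$$
The last step holds for $m\le V$ because $\lambda$ decreases, and for $m\ge V$ because $m\lambda(m)$ increases. By (\ref{eq:Tal}), $(\bE_f\|\xi_h\|_{(m)}^q)^{1/q}\le C_0U$.

$\mathbf{3^0}.$ Put $\varkappa=e(1+\mathbf k)C_0$. Then
$$
\bE_f\big[\|\xi_h\|_{(m)}-eC_0U\big]_+^p\le(eC_0U)^{p-q}\,\bE_f\|\xi_h\|_{(m)}^q\le e^{p-q}(C_0U)^p\le CV\big(\lambda(m)/n\big)^{p/2}.
$$
Summing over $h$ completes the proof, since $\sum_{h\in\cH_n}V_h\le2^d$. \qed

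\subsection{Proof of Lemma \ref{lem:bias}}

$\mathbf{1^0}.$ Let $T_j$ be the convolution with $h_j^{-1}\cK(\cdot/h_j)$ in the $j$th variable. Following the classical proof of Jackson's inequality, put
$$
f_j=f-(-1)^{k_j}\int_\bR\cK(y)\,\Delta^{k_j}_{2yh_j,j}f\,{\rm d}y .
$$
Then $\|f-f_j\|_{r_j}\le Ch_j^{\beta_j}$. The Fourier transform of $f_j$ is a linear combination of the functions $\check\cK(2lh_jt_j)\check f(t)$, $1\le l\le k_j$. It vanishes for $|t_j|\ge1/(2h_j)$, so $T_jf_j=f_j$. Hence $\|T_jf-f\|_{r_j}\le Ch_j^{\beta_j}$.

Now $K_h\star f-f=\sum_jT_1\cdots T_{j-1}(T_jf-f)$. By (\ref{eq:norm}),
$$
\|K_h\star f-f\|_{(m)}\le C\sum_jm^{-1/r_j}h_j^{\beta_j}\le C_bv .
$$

$\mathbf{2^0}.$ For the second assertion put $h^{(0)}=h$. For $i\ge1$ put $m_i=2^{-i}m$ and $h^{(i)}=h(m_i^\nu,m_i)$. Then $V_{h^{(i)}}=m_i$ and $h^{(i)}\le h^{(i-1)}\le C_bh^{(i)}$. Let
$$
F_i=K_{h^{(i)}}\star f-K_{h^{(i-1)}}\star f .
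$$
Step $\mathbf{1^0}$, applied to the pair $(m_i^\nu,m_i)$, gives $\|F_i\|_{(m_i)}\le C_bm_i^\nu$.

Comparing Fourier supports shows that $F_i=K_{h^{(i)}/2}\star F_i$. This kernel has $\bL_1$-norm $\mathbf k$ and is bounded by $C/m_i$. The definition of $\|\cdot\|_{(m_i)}$ therefore yields $\|F_i\|_\infty\le C\|F_i\|_{(m_i)}$.

Finally, $h^{(i)}\to0$, so $K_{h^{(i)}}\star f\to f$ in $\bL_1$. Hence $\|K_h\star f-f\|_\infty\le\sum_{i\ge1}\|F_i\|_\infty\le C_bm^\nu$. \qed

\end{document}
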